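# A short stability proof for the one-parameter dynamics of online linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract—** A short proof is given for the theorems of Hiraoka, Hidai, Mizoguchi, Mishima and Yoshizawa on spurious solutions in online linear discriminant analysis. It consists of two scalar identities and a rank count, and it allows repeated eigenvalues and a singular within-class variance. The original argument judges stability by the initial growth of a perturbation, and in that sense the theorems are proved for their whole parameter range. Lyapunov stability is also settled: in that sense the theorems hold for $\alpha=0$ and $\alpha=1/2$, and fail for every other $\alpha$ in their range.

## I. Introduction

Linear discriminant analysis (LDA) leads to a generalized eigenvalue problem. To solve it online, Hiraoka et al. [1] introduced a matrix dynamics with a parameter $\alpha$. Some of its fixed points are "spurious", meaning that they do not solve the problem. The main result of [1] restricts where a stable spurious fixed point can lie.

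The proof in [1] shows that two matrices commute, diagonalizes them together, characterizes all fixed points, builds a basis of generalized eigenvectors, and then perturbs one column. The basis requires a nonsingular within-class variance, and the last step is written out only for distinct eigenvalues.

Special members of the family have been analyzed elsewhere. The equilibria of Oja's flow are studied in [2] and, with repeated eigenvalues, in [3, Sec. 27]. Chen et al. [4] use the dynamics with $\alpha=0$ and classify the equilibria that satisfy the normalization constraint. Lu and Thicke [5] exclude spurious local optima of the potential for $\alpha=1/2$ in the ordinary eigenvalue problem. For the whole family, we know of no proof other than that of [1].

In the present paper, we show that all the preparatory steps of that proof can be dropped. Two ideas are kept from [1]: multiplying the fixed-point equation by $A^T$, and using a perturbation of rank one. The simplification comes from treating one eigenvector at a time and choosing the perturbation by a rank count.

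## II. Matrix dynamics and its stability

The between-class variance $B$ and the within-class variance $W$ are symmetric positive semidefinite $N\times N$ matrices. LDA asks for an $N\times L$ matrix $A$ such that
$$BA=WA\Gamma,\qquad A^TWA=I \tag{1}$$
for some symmetric $\Gamma$. With $J_B=A^TBA$ and $J_W=A^TWA$, the dynamics of [1] is
$$\frac{dA}{dt}=f(A)=BA-\alpha BAJ_W-(1-\alpha)WAJ_B. \tag{2}$$

The word "stable" is not defined in [1], so we take its meaning from the proof given there. Let $\langle X,Y\rangle=\mathrm{Tr}\,X^TY$, and let $Df$ be the Jacobian of $f$ at a fixed point $A$. The orbit starting at $A+\epsilon X$ satisfies
$$\frac{d}{dt}\|A(t)-A\|^2\Big|_{t=0}=2\epsilon^2\langle X,Df(X)\rangle+O(\epsilon^3).$$
In [1], a fixed point is declared unstable once the leading term is positive for some $X$. Accordingly, we call $A$ **stable** if
$$\langle X,Df(X)\rangle\le0\quad\text{for all }X. \tag{3}$$
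We call $A$ **Lyapunov stable** if orbits starting sufficiently near $A$ remain in any prescribed neighborhood of $A$.

## III. Main theorems

The first three theorems are those of [1]. All proofs are in the Appendix.

**Theorem 1** *If $A$ solves (1), then $f(A)=O$.*

**Theorem 2** *Let $\mathrm{rank}\,B\ge L$ and $\alpha=0$. Every stable fixed point of (2) solves (1).*

**Theorem 3** *Let $\mathrm{rank}\,B\ge L$, $\alpha>0$ and $\alpha\ne1$. At a stable fixed point of (2) which does not solve (1), each eigenvalue $\omega$ of $J_W$ satisfies $\omega=1$ or $\omega\ge1/\alpha$.*

A perturbation that grows at first may decay later. One may therefore ask whether Theorems 2 and 3 also hold for Lyapunov stability, which the argument of [1] does not decide. The next two theorems answer this for every $\alpha$ concerned. They are not needed for Theorems 1–3.

**Theorem 4** *Theorem 2, and Theorem 3 with $\alpha=1/2$, remain true when "stable" is replaced with "Lyapunov stable".*

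**Theorem 5** *Let $\alpha>0$ and $\alpha\ne1/2,\,1$. There exist $N$, $L$, a positive definite $W$ and a positive semidefinite $B$ of rank $L$ for which (2) has a Lyapunov stable fixed point whose $J_W$ has an eigenvalue $\omega$ with $0<\omega<\min(1,1/\alpha)$.*

## IV. Discussion

The reason behind Theorems 2 and 3 is brief. At a fixed point, an eigenvector $v$ of $J_W$ with eigenvalue $\omega\ne1$ must satisfy $BAv=0$. Since $\mathrm{rank}\,B\ge L$, some direction $u$ with positive between-class variance is then left unused by $A$. The perturbation $uv^T$ has an initial growth rate of the same sign as $1-\alpha\omega$.

Theorem 5 shows that no argument can strengthen Theorem 3 to Lyapunov stability over its whole range. In its examples, the Jacobian has no eigenvalue with positive real part, and an open set of initial matrices converges to spurious solutions in the region that Theorem 3 excludes. So the theorem also fails if stability is read as a condition on eigenvalues, or as attraction to the nearby set of fixed points.

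## V. Conclusion

The theorems of [1] are proved without normal forms or a classification of fixed points, and with no assumption on eigenvalue multiplicities or on the rank of $W$. For $\alpha=0$ and $\alpha=1/2$, a few more lines give the corresponding statements on Lyapunov stability. For the remaining $\alpha$, those statements are false.

## Appendix A: Proofs of Theorems 1–3

**Proof of Theorem 1:** Multiplying $BA=WA\Gamma$ by $A^T$ gives $\Gamma=J_B$. Since $J_W=I$, we have $f(A)=(1-\alpha)(BA-WAJ_B)=O$. ■

**Proof of Theorems 2 and 3:** Let $A$ be a stable fixed point, and let $J_Wv=\omega v$ with $\|v\|=1$ and $\omega\ne1$. Then
$$0=v^TA^Tf(A)v=(1-\omega)\,(Av)^TB(Av). \tag{4}$$
As $B$ is positive semidefinite, $BAv=0$. Hence $\mathrm{rank}\,A^TB<L\le\mathrm{rank}\,B$, so there is a vector $u$ with $A^TBu=0$ and $Bu\ne0$. Put $\gamma=u^TBu>0$.

The matrix $A_\epsilon=A+\epsilon uv^T$ satisfies $u^TBA_\epsilon=\epsilon\gamma v^T$ and $A_\epsilon^TBA_\epsilon v=\epsilon^2\gamma v$. Substituting these in (2),
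$$u^Tf(A_\epsilon)v=\epsilon\gamma(1-\alpha\omega)+O(\epsilon^2). \tag{5}$$
Thus (3) with $X=uv^T$ gives $\alpha\omega\ge1$, which proves Theorem 3.

For $\alpha=0$ this inequality is impossible, so $J_W=I$. Then $f(A)=O$ reads $BA=WAJ_B$, which proves Theorem 2. ■

## Appendix B: Proofs of the supplementary results

**Proof of Theorem 4:** A fixed point is not Lyapunov stable if its Jacobian has an eigenvalue with positive real part [6, Theorem 4.7]. It therefore suffices to find a positive eigenvalue of $Df$ whenever $J_W$ has an eigenvalue $\omega\ne1$ with $\alpha\omega<1$. Take $u$ and $v$ as above. Their construction did not use (3).

For $\alpha=1/2$, $f$ is the gradient of $\frac12\mathrm{Tr}\,J_B-\frac14\mathrm{Tr}\,J_BJ_W$, as noted in [1]. So $Df$ is symmetric, and (5) shows that it has a positive eigenvalue.

For $\alpha=0$, we have $f(A)=(I-WAA^T)BA$. Since $BAv=0$,
$$Df(X)v=S\,Xv,\qquad S=B-WAA^TB.$$
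The map $X\mapsto Xv$ is onto, so every eigenvalue of $S$ is an eigenvalue of $Df$. The fixed-point equation gives $A^TB=J_BA^TW$, so $S$ is symmetric. Since $u^TSu=\gamma>0$, it has a positive eigenvalue. ■

**Remark** The perturbation in [1] also moves initially away from the subspace $\mathcal A=\{AC\mid C\in\mathbf R^{L\times L}\}$. Ours can be chosen to do the same when $\alpha\ne1$. By (4), $BAJ_W=BA$, and hence $BA=WAJ_B$. Since $W$ is positive semidefinite, $J_Wy=A^TWu$ has a solution $y$. Then $J_By=J_BJ_Wy=A^TBu=0$, so $BAy=0$. Replacing $u$ with $u-Ay$ keeps $Bu$ and makes $A^TWu=0$. Now $Df(uv^T)=(1-\alpha\omega)Buv^T$ is orthogonal to $\mathcal A$, so the squared distances from $A$ and from $\mathcal A$ have the same initial growth to leading order.

**Proof of Theorem 5:** We use the following principle [7, Theorem 2.1 and Remark 2.2(b)]. Suppose that a fixed point of a smooth vector field lies on an $m$-dimensional smooth manifold of fixed points, and that all but $m$ eigenvalues of the Jacobian, counted with multiplicity, have negative real part. Then the point is Lyapunov stable, and all nearby orbits converge to points of the manifold.

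*Reduction.* Let $N=L+1$ and $\Lambda=\mathrm{diag}(\beta_1,\dots,\beta_N)$, where $\beta_L=0$ and the other $\beta_i$ are positive. For positive definite $W$, put $B=W^{1/2}\Lambda W^{1/2}$ and $Z=W^{1/2}A$. Then $\mathrm{rank}\,B=L$, $J_W=Z^TZ$, and (2) becomes
$$\dot Z=W\left[\Lambda-\alpha\Lambda ZZ^T-(1-\alpha)ZZ^T\Lambda\right]Z. \tag{6}$$

Let $(\omega_1,\dots,\omega_N)=(1,\dots,1,\omega,0)$ with $\omega>0$. Let $Z_0$ be the $N\times L$ matrix with diagonal entries $\sqrt{\omega_1},\dots,\sqrt{\omega_L}$ and zeros elsewhere. At $Z_0$ the bracket in (6) equals $\mathrm{diag}(0,\dots,0,\beta_N)$, so $Z_0$ is a fixed point. Varying $\omega$ and multiplying on the right by rotations gives a manifold of fixed points of dimension $m=1+L(L-1)/2$.

For a perturbation $X$ of $Z_0$, put $R=(r_{ij})=XZ_0^T+Z_0X^T$. This ranges over all symmetric matrices with $r_{NN}=0$. Linearizing (6) gives $\dot XZ_0^T=-W\Phi$, and hence
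$$\dot R=-W\Phi-\Phi^TW, \tag{7}$$
where $\Phi$ has entries
$$\phi_{ij}=k_{ij}r_{ij},\qquad k_{ij}=\big(\alpha\beta_i+(1-\alpha)\beta_j\big)\omega_j-\delta_{iN}\beta_N.$$
The last column of $\Phi$ vanishes, and $k_{LL}=0$. So the $r_{ij}$ with $i\le j$, other than $r_{LL}$ and $r_{NN}$, obey a closed system $\dot r=Mr$ of size $N(N+1)/2-2=NL-m$. The eigenvalues of $M$ thus account for all but $m$ eigenvalues of the Jacobian. It remains to make $M$ Hurwitz, meaning that all its eigenvalues have negative real part, with $\omega<\min(1,1/\alpha)$.

*Case $\alpha>1$.* Take $L=2$, $\Lambda=\mathrm{diag}(1,0,2)$, $\omega=1/(2\alpha)$ and
$$W=\begin{pmatrix}10&0&3\\0&2/(\alpha-1)&0\\3&0&1\end{pmatrix}.$$
On $(r_{11},r_{13})$ and $(r_{12},r_{23})$, the matrix $M$ splits into the blocks
$$\begin{pmatrix}-20&-6(\alpha-1)\\-3&-(\alpha-1)\end{pmatrix},\qquad\begin{pmatrix}-3&3\\-3/2&1\end{pmatrix}.$$
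Both have negative trace and positive determinant, so $M$ is Hurwitz.

*Case $0<\alpha<1$, $\alpha\ne1/2$.* Take $L=3$ and $\Lambda=\mathrm{diag}(1,2,0,\beta)$. Put $p=k_{12}=2-\alpha$ and $q=k_{21}=1+\alpha$, so that $p+q=3$. Since $p\ne q$, there are $a,b$ with
$$b-a=2,\qquad pa-qb=3.$$
Put $c=3+pb^2+qa^2$ and $\tau=(1-\alpha)/(\alpha\omega)$, and fix $\omega\in(0,1)$ so small that $3\tau>c$. Note that
$$p\phi_{21}=q\phi_{12}=pq\,r_{12},\qquad\phi_{31}=\tau\phi_{13},\qquad\phi_{32}=\tau\phi_{23}. \tag{8}$$

Let $W$ be the Gram matrix of
$$g_1=(1,0,0),\quad g_2=(0,1,0),\quad g_3=(1,1,0),\quad g_4=(a,b,1).$$
This $W$ is singular, but (7) defines $M$ as a continuous function of $W$. If $M$ is Hurwitz here, it remains so for the positive definite matrix $W+\delta I$ with small $\delta>0$. With $F_j=\sum_i\phi_{ij}g_i$, so that $F_4=0$, equation (7) reads
$$\dot r_{ij}=-g_i\cdot F_j-g_j\cdot F_i. \tag{9}$$
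Let $M'$ be the $7\times7$ block of $M$ that omits $r_{34}$.

First set $\beta=0$. The column of $M$ for $r_{34}$ then vanishes, and $k_{ij}>0$ for $j=1,2$. Consider the positive definite form in the other seven variables
$$V=pq\,r_{12}^2+p\left(\tfrac12k_{11}r_{11}^2+k_{31}r_{13}^2+k_{41}r_{14}^2\right)+q\left(\tfrac12k_{22}r_{22}^2+k_{32}r_{23}^2+k_{42}r_{24}^2\right).$$
By (8) and (9),
$$\tfrac12\dot V=-p\|F_1\|^2-q\|F_2\|^2-\tau\left(p\phi_{13}^2+q\phi_{23}^2\right).$$
If this vanishes, then $r_{13}=r_{23}=0$ and $F_1=F_2=0$. The other five variables then vanish too, because $g_1,g_2,g_4$ are independent. Hence $M'$ is Hurwitz.

For small $\beta>0$, seven eigenvalues of $M$ stay near those of $M'$, and the eighth is real and near $0$. The eighth therefore has the sign of the Schur complement $\sigma=\det M/\det M'$. This is the value of $\dot r_{34}$ when $r_{34}=1$ and the other seven derivatives vanish. By (9), those conditions give
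$$F_1=s(0,1,-b),\qquad F_2=s(-1,0,a),\qquad F_3=(-s,s,k)$$
for some $s$, where $k=k_{43}=-\beta(1-\alpha\omega)$. Comparing coordinates and using (8),
$$\phi_{13}=-s-ak,\qquad\phi_{23}=s-bk,$$
$$\phi_{21}=s(1+b^2+\tau)+\tau ak,\qquad\phi_{12}=-s(1+a^2+\tau)+\tau bk.$$
Now $p\phi_{21}=q\phi_{12}$ yields $s=-3\tau k/(c+3\tau)$. Therefore
$$\sigma=-g_4\cdot F_3=-k-2s=\beta(1-\alpha\omega)\,\frac{c-3\tau}{c+3\tau}<0,$$
and $M$ is Hurwitz for small $\beta>0$. ■
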